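# Equivariant Variance Estimation via Tail Sums: A Short Proof of the Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Niu and Xiao characterized the equivariant unbiased quadratic variance estimators in a multiple change-point model and bounded their minimax risk. We give short, self-contained proofs of both results by describing an estimator through the tail sums of its weights. One clause of their minimax theorem, the upper bound obtained from ordinary least squares, is not true in general. We show that it holds when the minimal segment length $L$ is at most 39 and fails for every $L\ge40$. It holds for all $L$ once its slope is multiplied by $28/27$, and this factor is best possible.

## 1 Introduction

This paper concerns the estimation of the noise variance in a sequence whose mean is piecewise constant, with unknown change points. The aim is to derive the finite-sample minimax theory of this problem with as little computation as possible.

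Variance estimators built from squared differences are classical in nonparametric regression [7, 1]. Müller and Stadtmüller [6] removed the bias caused by jumps by regressing such estimators on the lag; see [9, 8] for later work. Hao, Niu and Xiao [2] placed the observations on a circle and obtained an exact theory. Their Theorem 2.2 identifies the rotation-invariant quadratic estimators that are unbiased whenever all segments have length at least $L$. Their main result, Theorem 2.4, bounds the minimax risk of these estimators and determines it when all segments have length at least $2L$.

Each of these estimators is a weighted sum of lagged squared differences, with weights $c_1,\dots,c_L$. We use the tail sums $u_k=c_k+\dots+c_L$ as coordinates throughout. The bias at a two-segment mean is then a partial sum of $u$. The risk is a sum of squares over segments. The quadratic form to be minimized is tridiagonal.

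The contributions are as follows. First, the characterization is obtained in a few lines. Second, the minimax theorem is deduced from one risk identity and three matrix-vector products. Third, the same identity shows that the least squares clause of that theorem cannot be proved as printed. We find the exact range of $L$ in which it is true and give a correction valid for all $L$.

## 2 Variance estimation

### 2.1 Existing proofs

In [2], the characterization is deduced from an unbiasedness criterion for arbitrary symmetric matrices. The minimax theorem uses the covariances of the lagged statistics, computed case by case, and a risk formula obtained by squaring a circulant matrix. The minimax value is then evaluated by repeated use of the Woodbury identity, a determinant recursion and a cofactor calculation. None of these steps is needed below. Liu et al. [4] give a Toeplitz analogue of the characterization and apply it to testing for autocorrelation. We know of no other proof of the minimax theorem.

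Several ingredients are borrowed. Testing unbiasedness on indicators of arcs comes from [2], as does the use of a smaller model class for the lower bound. Tail sums appear in the upper bound arguments of [2], and their Appendix A contains our formula (B.2) for the least squares weights. Formula (B.1) is their Lemma C.1, an instance of the classical variance formula for quadratic forms [3]. Inverting a tridiagonal matrix through two solutions of its recursion is also classical [5]. What is new is to carry out the whole argument in the coordinates $u$. No result of [2] is assumed.

### 2.2 Model descriptions

Let $X_i=\theta_i+\varepsilon_i$ for $1\le i\le n$, with indices read modulo $n$. The following condition is in force throughout.

**Condition 1.** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite $\kappa_4=\mathrm E\varepsilon_1^4/\sigma^4$.

A *segment* is a maximal arc of the circle on which $\theta$ is constant. Let $L(\theta)$ be the length of the shortest segment, and let $W(\theta)=\sum_{i=1}^n(\theta_i-\theta_{i+1})^2$. For $2\le L<n$ and $w\ge0$, put

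$$
\Theta_L=\{\theta: L(\theta)\ge L\},\qquad
\Theta_{L,w}=\{(\theta,\sigma^2):\theta\in\Theta_L,\ W(\theta)\le n\sigma^2w\}.
$$

The risk of an estimator is $r(\hat\sigma^2)=n\sigma^{-4}\,\mathrm E(\hat\sigma^2-\sigma^2)^2$.

### 2.3 Equivariant unbiased estimation

A quadratic estimator $X^\top AX$, with $A$ symmetric, is *equivariant* if cyclic shifts of the data leave it unchanged. Examples are

$$
Y_k=\frac1{2n}\sum_{i=1}^n(X_i-X_{i+k})^2
\qquad\text{and}\qquad
\hat\sigma_c^2=\sum_{k=1}^Lc_kY_k,\quad c\in\mathbb R^L.
$$

To $c$ we attach the vector $u\in\mathbb R^L$ of tail sums $u_k=c_k+\dots+c_L$, and we set $u_k=0$ for $k>L$. Thus $c_k=u_k-u_{k+1}$. Call $c$ *feasible* if

$$
\sum_k c_k=1,\quad \sum_k kc_k=0;
\qquad\text{equivalently,}\qquad
u_1=1,\quad \sum_k u_k=0. \tag{2.1}
$$

**Theorem 2.1** ([2, Theorem 2.2]). *A quadratic estimator is equivariant and unbiased for $\sigma^2$ over $\Theta_L$ if and only if it belongs to $\mathcal Q_L=\{\hat\sigma_c^2: c\text{ feasible}\}$.*

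### 2.4 Minimax risk

The quantity of interest is

$$
r_{L,w}=\inf_{\hat\sigma^2\in\mathcal Q_L}\ \sup_{\Theta_{L,w}} r(\hat\sigma^2).
$$

We begin with the risk of a single estimator. Number the segments of $\theta$ cyclically. Let $\ell_j$ be the length of segment $j$, and let $\Delta_j$ be its mean minus the mean of segment $j-1$. Then $W(\theta)=\sum_j\Delta_j^2$. Define

$$
\gamma_\ell=\sum_{h=1}^{\ell}u_hu_{\ell+1-h}.
$$

**Proposition 2.1.** *If $n>2L$, $c$ is feasible and $\theta\in\Theta_L$, then*

$$
r(\hat\sigma_c^2)=\kappa_4-1+\|c\|^2+\frac{2}{n\sigma^2}\Big(W(\theta)\|u\|^2-\sum_j\Delta_j\Delta_{j+1}\gamma_{\ell_j}\Big). \tag{2.2}
$$

The last sum vanishes when all segments have length at least $2L$, and its absolute value never exceeds $W(\theta)\|u\|^2$. This leads us to minimize

$$
R_\lambda(c)=\kappa_4-1+\|c\|^2+\lambda\|u\|^2
$$

at $\lambda=2w$ and $\lambda=4w$.

To state the answer in the form used in [2], let $D_0=1$, $D_1=1+\lambda$ and $D_k=(2+\lambda)D_{k-1}-D_{k-2}$. Set

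$$
V_{L,\lambda}=\begin{pmatrix}
\dfrac{1-D_{L-1}/D_L}{\lambda}&\dfrac{D_L-1}{\lambda D_L}\\[3mm]
\dfrac{D_L-1}{\lambda D_L}&\dfrac{D_{L-1}/D_L+\lambda L-1}{\lambda^2}
\end{pmatrix},
\qquad
g_L(\lambda)=\kappa_4-1+V_{L,\lambda}^{-1}[1,1],
$$

with the values at $\lambda=0$ defined by continuity.

**Proposition 2.2.** *For $\lambda\ge0$, the minimum of $R_\lambda(c)$ over feasible $c$ is $g_L(\lambda)$.*

Two members of $\mathcal Q_L$ arise as intercepts in the regression of $Y=(Y_1,\dots,Y_L)^\top$ on the lag. Let $Z$ be the $L\times2$ matrix with rows $(1,k)$. Let $H=(\min\{k,h\})_{k,h\le L}$ and $\Sigma=I+(\kappa_4-1)\mathbf 1\mathbf 1^\top+2wH$. The ordinary and generalized least squares (OLS and GLS) estimators are

$$
\hat\alpha_L=(1,0)(Z^\top Z)^{-1}Z^\top Y,\qquad
\tilde\alpha_{L,w}=(1,0)(Z^\top\Sigma^{-1}Z)^{-1}Z^\top\Sigma^{-1}Y.
$$

**Theorem 2.2** ([2, Theorem 2.4]). *Let $n\ge4L$. The estimator $\tilde\alpha_{L,w}$ is minimax in $\mathcal Q_L$ over $\Theta_{2L,w}$, and*

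$$
\inf_{\hat\sigma^2\in\mathcal Q_L}\ \sup_{\Theta_{2L,w}}r(\hat\sigma^2)=\sup_{\Theta_{2L,w}}r(\tilde\alpha_{L,w})=g_L(2w).
$$

*Over the larger class $\Theta_{L,w}$,*

$$
g_L(2w)\le r_{L,w}\le g_L(4w). \tag{2.3}
$$

*The upper bound needs only $n>2L$.*

**Remark.** The condition $n\ge4L$ is implicit in [2] and cannot be dropped. Without it, $\Theta_{2L}$ contains no nonconstant vector, and the first assertion fails for $w>0$. The lower bound can fail too. For $L=2$ and $n=5$, formula (2.2) gives $r_{2,w}=\kappa_4+4+3w$, whereas $g_2(2w)=\kappa_4+4+4w$.

Theorem 2.4 of [2] has one more clause, their display (2.17). It bounds $r_{L,w}$ by $g_L(0)+\beta_Lw$, where

$$
g_L(0)=\kappa_4-1+\frac{4L+2}{L(L-1)},\qquad
\beta_L=\frac{(L+1)(L+2)^2}{3L(L-1)}.
$$

The next theorem settles this clause for every $L$.

**Theorem 2.3.** *Let $n>2L$.*

(i) *If $L\le39$, then*

$$
r_{L,w}\le\sup_{\Theta_{L,w}}r(\hat\alpha_L)\le g_L(0)+\beta_Lw. \tag{2.4}
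$$

(ii) *For every $L$, (2.4) holds with $\frac{28}{27}\beta_L$ in place of $\beta_L$.*

(iii) *Let $L\ge40$, let $\ell$ be the integer nearest to $(4L+2)/3$, and let $n$ be a multiple of $2\ell$. Then $r_{L,w}>g_L(0)+\beta_Lw$ for all sufficiently small $w>0$. Moreover, no constant smaller than $28/27$ works for all $L$ in* (ii).

In [2], the second inequality of (2.4) is written as an equality. For $L\le39$ and $w>0$, equality holds only in the limit $n\to\infty$; see the end of Appendix C.

## 3 Numerical example

The first case of Theorem 2.3(iii) can be checked by hand. For $L=40$, the OLS tail sums are $u_k=(41-k)(42-3k)/1560$. The formulas in Appendix C give

$$
\|u\|^2=\frac{15498}{2600},\qquad \gamma_{40}=-\frac{4592}{2600},\qquad \gamma_{54}=\frac{4599}{2600}.
$$

Appendix A of [2] asserts without proof that $|\gamma_\ell|$, for $\ell\ge L$, is largest at $\ell=L$. This is the step that fails.

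Take $n=216$, and let $\theta$ alternate between two values on four segments of length 54, with $W(\theta)=n\sigma^2w$. By (2.2),

$$
r(\hat\alpha_{40})=g_{40}(0)+\frac{20097}{1300}\,w,
\qquad\text{whereas}\qquad
\beta_{40}=\frac{20090}{1300}.
$$

The example therefore also contradicts the variance bound (2.12) in Theorem 2.1 of [2].

## 4 Discussion

Identity (2.2) explains the two constants in (2.3). Each jump contributes to the risk through the $L$ positions on either side of it. These ranges are disjoint on $\Theta_{2L}$. On $\Theta_L$ at most two of them meet at any position, so the total contribution can at most double.

The correction in Theorem 2.3 is small. It leaves intact the asymptotic minimaxity of OLS as $w\to0$, and it does not affect the choices of at most 20 lags in the simulations of [2]. The exact value of $r_{L,w}$ for general $L$ is not determined here.

## Appendix A. Proof of Theorem 2.1

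Let $\theta\in\Theta_L$ and $k\le L$. At most one jump lies between $i$ and $i+k$, and each jump does so for exactly $k$ values of $i$. Hence

$$
\sum_i(\theta_i-\theta_{i+k})^2=kW(\theta),\qquad \mathrm EY_k=\sigma^2+\frac{kW(\theta)}{2n}. \tag{A.1}
$$

So every member of $\mathcal Q_L$ is unbiased, and it is clearly equivariant.

Conversely, let $X^\top AX$ be equivariant and unbiased, and put $m=\lfloor n/2\rfloor$. Since $A_{i+1,j+1}=A_{ij}=A_{ji}$, the estimator is a linear combination of the sums $\sum_iX_iX_{i+k}=\sum_iX_i^2-nY_k$ with $0\le k\le m$. Write it as

$$
c_0\sum_iX_i^2+\sum_{k=1}^mc_kY_k,
$$

and put $u_k=c_k+\dots+c_m$. Comparing expectations at $\theta=\mathbf 0$ and $\theta=\mathbf 1$ gives $c_0=0$, and then $u_1=1$.

Suppose $L\le m$. For $L\le\ell\le m$, let $\theta\in\Theta_L$ be the indicator of an arc of length $\ell$. For $k\le m$, the arc and its shift by $k$ share $\max\{\ell-k,0\}$ points, so $\sum_i(\theta_i-\theta_{i+k})^2=2\min\{k,\ell\}$. Unbiasedness gives

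$$
0=\sum_{k=1}^mc_k\min\{k,\ell\}=u_1+\dots+u_\ell,\qquad L\le\ell\le m.
$$

Thus $u_1+\dots+u_L=0$ and $u_k=0$ for $k>L$. That is, $c_k=0$ for $k>L$ and (2.1) holds.

In the degenerate case $m<L<n$, adding a suitable multiple of $Y_L-Y_{n-L}=0$ makes $\sum_kkc_k=0$ without changing the estimator. ∎

## Appendix B. Proof of Theorem 2.2

We prove the two propositions and then combine them.

**Proof of Proposition 2.1.** Substitute $X=\theta+\varepsilon$ in $\hat\sigma_c^2$. The term free of $\varepsilon$ vanishes by (A.1) and (2.1), which leaves

$$
n(\hat\sigma_c^2-\sigma^2)=\sum_i(\varepsilon_i^2-\sigma^2)-\sum_{k=1}^L\sum_ic_k\varepsilon_i\varepsilon_{i+k}+\sum_ia_i\varepsilon_i,
$$

where $a_i=\sum_kc_k(2\theta_i-\theta_{i-k}-\theta_{i+k})$.

Because $n>2L$, the pairs $\{i,i+k\}$ are distinct. The products $\varepsilon_i\varepsilon_{i+k}$ are therefore uncorrelated with each other and with the first and third sums. Those two sums have covariance $\mathrm E\varepsilon_1^3\sum_ia_i=0$. Adding variances gives

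$$
r(\hat\sigma_c^2)=\kappa_4-1+\|c\|^2+\frac{1}{n\sigma^2}\sum_ia_i^2. \tag{B.1}
$$

Let $i$ be the $h$-th point of segment $j$, and let $k\le L$. The difference $\theta_i-\theta_{i-k}$ equals $\Delta_j$ if $k\ge h$ and is zero otherwise. Likewise, $\theta_{i+k}-\theta_i$ equals $\Delta_{j+1}$ if $k\ge\ell_j+1-h$ and is zero otherwise. Hence

$$
a_i=\Delta_ju_h-\Delta_{j+1}u_{\ell_j+1-h}. \tag{B.2}
$$

As $\ell_j\ge L$, the sum of $a_i^2$ over segment $j$ is $(\Delta_j^2+\Delta_{j+1}^2)\|u\|^2-2\Delta_j\Delta_{j+1}\gamma_{\ell_j}$. Summing over $j$ gives (2.2). ∎

We next recall the algebra behind the Gauss–Markov theorem. Let $S$ be positive definite, and let $B$ have two linearly independent columns. Then

$$
\min\{x^\top Sx: B^\top x=(1,0)^\top\}=(B^\top S^{-1}B)^{-1}[1,1], \tag{B.3}
$$

and the minimizer is $x_*=S^{-1}B(B^\top S^{-1}B)^{-1}(1,0)^\top$. Indeed, $x_*$ meets the constraint, and $(x-x_*)^\top Sx_*=0$ for any other $x$ that does.

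**Proof of Proposition 2.2.** Since $c_k=u_k-u_{k+1}$, we have $\|c\|^2+\lambda\|u\|^2=u^\top Mu$. Here $M$ is the positive definite tridiagonal matrix with diagonal $(1+\lambda,2+\lambda,\dots,2+\lambda)$ and adjacent entries $-1$. Write $e_k$ for the coordinate vectors and put $B=(e_1,\mathbf 1)$. Feasibility means $B^\top u=(1,0)^\top$.

By (B.3), it suffices to show that $B^\top M^{-1}B=V_{L,\lambda}$. By continuity we may take $\lambda>0$. Let

$$
d=(D_0,\dots,D_{L-1})^\top,\qquad f=(D_L-D_{L-1},\dots,D_1-D_0)^\top.
$$

The recursion for $D_k$ gives, row by row,

$$
Md=D_Le_L,\qquad Mf=\lambda D_Le_1,\qquad M\mathbf 1=\lambda\mathbf 1+e_L.
$$

Therefore

$$
M^{-1}e_1=\frac{f}{\lambda D_L},\qquad M^{-1}\mathbf 1=\frac{\mathbf 1-d/D_L}{\lambda}.
$$

The first coordinates of these two vectors form the first row of $V_{L,\lambda}$. For the remaining entry, note that $D_L=\mathbf 1^\top Md=\lambda\mathbf 1^\top d+D_{L-1}$. This gives $\mathbf 1^\top M^{-1}\mathbf 1=(\lambda L-1+D_{L-1}/D_L)/\lambda^2$. ∎

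**Proof of Theorem 2.2.** Fix a feasible $c$, and let $\Gamma=\max_{\ell\ge L}|\gamma_\ell|$. By Cauchy–Schwarz, $\Gamma\le\|u\|^2$ and $\sum_j|\Delta_j\Delta_{j+1}|\le W(\theta)$. So for $n>2L$, (2.2) gives

$$
\sup_{\Theta_{L,w}}r(\hat\sigma_c^2)\le\kappa_4-1+\|c\|^2+2w(\|u\|^2+\Gamma)\le R_{4w}(c). \tag{B.4}
$$

If $\ell\ge2L$, each product in $\gamma_\ell$ has an index above $L$, so $\gamma_\ell=0$. When $n\ge4L$, the class $\Theta_{2L}$ contains a nonconstant vector, which can be scaled to have $W(\theta)=n\sigma^2w$. Hence

$$
\sup_{\Theta_{2L,w}}r(\hat\sigma_c^2)=R_{2w}(c). \tag{B.5}
$$

Minimize (B.4) and (B.5) over $c$ using Proposition 2.2. Since $\Theta_{2L,w}\subset\Theta_{L,w}$, this gives both the value $g_L(2w)$ and the bounds (2.3).

Finally, apply (B.3) with $S=\Sigma$ and $B=Z$. It shows that the GLS weights minimize $c^\top\Sigma c$ over feasible $c$. For such $c$ we have $c^\top\Sigma c=R_{2w}(c)$, because $c^\top Hc=\|u\|^2$. So $\tilde\alpha_{L,w}$ is minimax. ∎

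## Appendix C. Proof of Theorem 2.3

By (B.4), the upper bounds reduce to evaluating $\|u\|^2$ and $\Gamma$ for OLS. Put

$$
b=2L+1,\qquad N=L(L-1),\qquad \rho=\frac{(L+1)(L+2)}{30N},
$$

so that $\beta_L=10(L+2)\rho$.

The weights $\hat c_k=2(b-3k)/N$ are feasible and affine in $k$, so they are the OLS weights. Their tail sums are $u_{L+1-h}=h(3h-b)/N$ for $1\le h\le L$. Feasibility gives $\|\hat c\|^2=2b/N$, and hence the stated value of $g_L(0)$. Summing powers of $h$ gives $\|u\|^2=(4L+2)\rho$.

For $L\le\ell\le2L$, put $s=b-\ell\in[1,L+1]$ and $z_h=h(s-h)$. Then

$$
N^2\gamma_\ell=\sum_{h=1}^{s-1}z_h(9z_h-3bs+b^2).
$$

Since $\sum z_h=s(s^2-1)/6$ and $\sum z_h^2=s(s^4-1)/30$, we obtain

$$
30N^2\gamma_\ell=P(s):=s(s^2-1)(9s^2-15bs+5b^2+9).
$$

In particular, $\gamma_L=-(L+8)\rho$, and so

$$
2(\|u\|^2-\gamma_L)=\beta_L. \tag{C.1}
$$

Write $Q=-P(L+1)=(b^2-1)(b^2-9)(b+15)/32$. We use two identities, both verified by expansion. With $t=3s$,

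$$
27P(s)=b^5-b(t^2-b^2)^2-t^2(2b-t)(t-b)^2+45bt(t-b)-81t, \tag{C.2}
$$

$$
864\,Q=27b^5+405b^4-270b^3-4050b^2+243b+3645. \tag{C.3}
$$

**Lemma C.1.** *For $1\le s\le L+1$, we have $-Q\le P(s)\le(b^5+225b)/27$.*

**Proof of Lemma C.1.** On this range, $s(s^2-1)$ is nonnegative and increasing, while the last factor of $P$ is decreasing. So $P(s)\ge P(L+1)$ whenever $P(s)<0$.

For the upper bound, put $y=|t^2-b^2|$. As $0<t\le2b$, we have $45t|t-b|\le30y$. Then (C.2) gives $27P(s)\le b^5+b(30y-y^2)\le b^5+225b$. ∎

**Proof of (i).** By (C.3),

$$
864\,Q-32(b^5+225b)>5b^3\Big\{b(81-b)-54-\frac{810}{b}-\frac{1392}{b^2}\Big\}.
$$

The expression in braces is concave for $b>0$ and positive at $b=5$ and $b=79$. It is therefore positive for $2\le L\le39$. In that range, Lemma C.1 gives $-Q\le P(s)<Q$, so $\Gamma=-\gamma_L$. Now apply (B.4) and (C.1). ∎

**Proof of (ii).** For $b\ge5$,

$$
(b^2-1)(b^2-9)(b+13)-(b^5+225b)=13b^4-10b^3-130b^2-216b+117>0.
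$$

Lemma C.1 thus gives $-(L+8)\rho\le\gamma_\ell\le\frac{32}{27}(L+7)\rho$, so $\Gamma\le\frac{32}{27}(L+7)\rho$. Hence

$$
2(\|u\|^2+\Gamma)\le\frac{280L+556}{27}\,\rho<\frac{28}{27}\beta_L,
$$

and (B.4) applies. ∎

**Proof of (iii).** Here $b\ge81$, and $s=b-\ell$ satisfies $|3s-b|\le1$. By (C.2),

$$
27P(s)\ge b^5-b(2b+1)^2-(b+1)^3-(45b+81)(b+1)\ge b^5-6b^3.
$$

Together with (C.3), this gives

$$
864\{P(s)-Q\}\ge5b^4(b-81)+78b^3+4050b^2-243b-3645>0. \tag{C.4}
$$

Let $\theta$ alternate between two values on segments of length $\ell$, with $W(\theta)=n\sigma^2w$. By (2.2), any feasible $c$ has risk $\kappa_4-1+\|c\|^2+wF(c)$ at this model. Here $F(c)=2(\|u\|^2+\gamma_\ell)\ge0$ is computed from the tail sums of $c$. For OLS, (C.1) and (C.4) give

$$
F(\hat c)=\beta_L+\frac{P(s)-Q}{15N^2}>\beta_L.
$$

Let $c^{(w)}$ be a feasible vector minimizing this risk. Every feasible $c$ satisfies $\|c\|^2=\|\hat c\|^2+\|c-\hat c\|^2$. Comparison with $\hat c$ therefore gives $\|c^{(w)}-\hat c\|^2\le wF(\hat c)$, so $c^{(w)}\to\hat c$ as $w\to0$. It follows that

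$$
r_{L,w}\ge g_L(0)+wF(c^{(w)})=g_L(0)+wF(\hat c)+o(w),
$$

which proves the first claim.

As $L\to\infty$, (C.4) gives $F(\hat c)-\beta_L\ge(1+o(1))L/81$, while $\beta_L\sim L/3$. Thus $\liminf F(\hat c)/\beta_L\ge28/27$, which proves the second claim. ∎

**Equality in (2.4).** Let $L\le39$ and $w>0$. The jumps of a nonconstant $\theta$ sum to zero, so $\Delta_j\Delta_{j+1}<0$ for some $j$. The proof of (i) shows that $\gamma_{\ell_j}<\Gamma$, so by (2.2) no model attains the bound.

On the other hand, take $\lfloor n/(2L)\rfloor$ upward jumps of size $\Delta$, followed by as many downward jumps of the same size. Give all segments but one the length $L$, and choose $\Delta$ so that $W(\theta)=n\sigma^2w$. All but at most three of the terms $-\Delta_j\Delta_{j+1}\gamma_{\ell_j}$ then equal $\Delta^2\Gamma$. So the risk of $\hat\alpha_L$ tends to $g_L(0)+\beta_Lw$ as $n\to\infty$.

## References

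[1] Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* **77**, 521–528.

[2] Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Statist.* **17**, 3811–3853. arXiv:2108.09431.

[3] Hsu, P. L. (1938). On the best unbiased quadratic estimate of the variance. *Statistical Research Memoirs* **2**, 91–104.

[4] Liu, Z., Hao, N., Niu, Y. S., Xiao, H. and Ding, H. (2025). Autocorrelation test under frequent mean shifts. arXiv:2510.21047.

[5] Meurant, G. (1992). A review on the inverse of symmetric tridiagonal and block tridiagonal matrices. *SIAM J. Matrix Anal. Appl.* **13**, 707–728.

[6] Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27**, 299–337.

[7] Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215–1230.

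[8] Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. *Scand. J. Statist.* **44**, 346–368.

[9] Tong, T., Ma, Y. and Wang, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* **19**, 1839–1854.
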